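# The Minimax Cost of Node Departures in Smooth Convex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $n$ nodes that minimize a sum of $L$-smooth convex functions, starting within distance $R$ of a minimizer, while some nodes leave for good at known deadlines. Legacy Gradient Tracking (Legacy-GT) keeps a quadratic model of each leaver, and its convex guarantee needs that model to be anchored near a minimizer. We determine the best possible function-value bias without this assumption, for first-order methods with all-to-all communication in high dimension. If an adversary chooses which functions leave, $k$ simultaneous departures at round $t$ cost $\Theta(LR^2\min\{k,n/t^2\})$. If the functions are assigned to nodes uniformly at random, the expected cost is $\Theta(LR^2\min\{z^{1/3}+z^{1/2},n/t^2\})$, where $z=kn/((n-k)t^2)$. Thus one random departure at round $t\le n^{3/4}$ costs $\Theta(LR^2t^{-2/3})$, whereas Legacy-GT with consensus anchors can lose $\Omega(LR^2)$. For arbitrary deadlines, our bounds match up to constants in the adversarial case and up to $O(\log^2 n)$ in the random case. The lower bounds hold on every network and allow randomized algorithms.

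## Introduction

Suppose that $n$ nodes wish to solve

$$\min_{x\in\mathbb R^d}F(x)=\sum_{i=1}^n f_i(x),\tag{1}$$

where only node $i$ can evaluate $f_i$. Some nodes leave during the computation, but the target remains the full sum. Kuruzov and Murzina [10] study this problem and propose Legacy-GT. A leaver is replaced by a *legacy*: a quadratic that matches its value and gradient at an anchor point, with curvature $L/2$ in the merely convex regime.

**The convex gap.** For convex objectives, [10, Thm. 3] bounds the bias through the distances from the anchors to a minimizer. These distances are then certified under quadratic growth [10, Prop. 4]. Without a growth condition they can remain of order $R$ after any given number of rounds, and the guarantee stays of order $kLR^2$ for $k$ departures. No convex lower bound is given there. It is therefore unclear whether a late legacy is worth more than an early one, and how much the survivors gain by continuing.

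Work on open multi-agent systems studies stability under changes of membership [7] or an objective defined by the agents currently present [8]. Stale gradients are used in federated learning for clients that eventually return [6]. Without departures, the optimal error after $t$ rounds is of order $nLR^2/t^2$ [1, 12]. We know of no earlier minimax rate for (1) with permanent departures in the merely convex regime.

Our tools have precedents. The correction we apply at a departure is the control variate of SVRG and SARAH [9, 13], and the resulting subproblem has the form used by DANE [14]. We analyze it by algorithmic stability [5], in the versions for smooth nonnegative losses [11, 16] and for sampling without replacement [15]. Accelerated methods can be unstable [2], so we solve a sequence of regularized problems, as in [3]. The lower bound uses Nesterov's chain [12], its odd–even splitting [1], and the flat regions and random rotations of [17]. What we add is a configuration at the end of the chain that misleads the survivors, and a stability analysis across successive departures.

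**Our approach: weak, reweighted legacies.** The following heuristic explains the exponent $2/3$. After $t$ accelerated rounds, the anchor may be far from every minimizer. Even so, the gradient of a *typical* function there is within $G\approx LR/t$ of its value at a minimizer. Keep the leaver's gradient and add a quadratic of weight $\eta$. The quadratic costs $\eta R^2$. The gradient error moves the solution by $G/\eta$, and the missing function can charge $L(G/\eta)^2$ for that move. The two costs balance at $\eta\approx Lt^{-2/3}$, and we prove that no method does better by more than a constant when $t\le n^{3/4}$. With many leavers, we also scale up the survivors so that they stand in for the missing functions.

**Table 1.** Bias $F(\hat x)-F^\star$, in units of $LR^2$, when $k$ nodes leave at round $t$. Here $z=kn/((n-k)t^2)$.

| Method | Placement | Bias | Source |
|---|---|---|---|
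| Accelerate, stop at round $t$ | either | $O(n/t^2)$ | [12] |
| Legacy-GT, consensus anchors | either | $\Omega(\min\{k,n/t\})$ | Prop. 1 |
| Best possible | adversarial | $\Theta(\min\{k,n/t^2\})$ | Thm. 1 |
| Best possible | random | $\Theta(\min\{z^{1/3}+z^{1/2},n/t^2\})$ | Thm. 2 |

**Our Contribution.** Theorem 1 gives the minimax bias for every schedule under adversarial placement. There, legacies anchored at the starting point are already optimal up to a constant. Theorem 2 gives the minimax bias of a simultaneous departure under random placement, where late anchors do help. Theorem 3 extends this to every known schedule, up to a factor $O(\log^2n)$.

## 1 Problem Statement and Assumptions

Throughout, $n\ge2$, $\|\cdot\|$ is the Euclidean norm, and $c,C>0$ are absolute constants.

**Assumption 1 (Functions).** Each $f_i:\mathbb R^d\to\mathbb R$ is convex and $L$-smooth. The sum $F$ has a minimizer $x^\star$ with $\|x^\star\|\le R$, and $F^\star=F(x^\star)$.

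No growth condition, heterogeneity bound or similarity between the functions is assumed.

**Assumption 2 (Rounds and deadlines).** Fix an integer $Q\ge1$. In each round, every present node makes up to $Q$ adaptive value-and-gradient queries to its own function and then broadcasts what it has learned. Node $m\le k$ leaves after round $t_m$, where $1\le t_1\le\dots\le t_k$ and $1\le k<n$. The other nodes continue for any finite number of rounds and output $\hat x$. Algorithms may be randomized, and they know $n,L,R$ and the deadlines.

**Assumption 3 (Placement).** We distinguish two regimes.

- **(A)** An adversary chooses the functions and assigns them to nodes.
- **(R)** An adversary chooses the functions, which are then assigned by a uniformly random permutation.

Regime (R) describes departures unrelated to the data. The minimax bias is

$$\mathcal E=\sup_d\ \inf_{\text{algorithms}}\ \sup_{\text{functions}}\ \mathbb E\,[F(\hat x)-F^\star],$$

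written $\mathcal E_A$ or $\mathcal E_R$ according to the regime. Our upper bounds use $Q=1$, and our lower bounds hold for every $Q$.

In the algorithm and the proofs of the theorems we rescale to $L=R=1$. We write $f_S=|S|^{-1}\sum_{i\in S}f_i$, $f=F/n$ and $f^\star=F^\star/n$.

## 2 The General Algorithm

### 2.1 Accelerated subroutines

We use two standard guarantees. Both methods are deterministic, start at $0$, and use one gradient per step, the first at $0$. Let $x_\varphi$ denote a minimizer of the problem in question.

For a convex, $1$-smooth $\varphi$ and a closed convex set $X\ni0$, $N\ge1$ steps of FISTA give [4, Thm. 4.4]

$$\varphi(x_N)-\min_X\varphi\le 2\|x_\varphi\|^2/(N+1)^2.\tag{2}$$

For a $\lambda$-strongly convex, $(1+\lambda)$-smooth $\varphi$, Nesterov's method gives [12, Thm. 2.2.2]

$$\varphi(x_N)-\min\varphi\le(1+\lambda)\Big(1-\sqrt{\lambda/(1+\lambda)}\Big)^N\|x_\varphi\|^2.$$

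Since $\|\nabla\varphi\|^2\le2(1+\lambda)(\varphi-\min\varphi)$, for $\lambda\le1$ it follows that

$$\|\nabla\varphi(x_N)\|\le\frac{\lambda}{2n}\|x_\varphi\|\quad\text{whenever}\quad N\ge\sqrt{2/\lambda}\,\ln(32n^2/\lambda^2).\tag{3}$$

### 2.2 Reweighted legacies

**Algorithm 1.** The inputs are:

- fixed sets of nodes $[n]=S_0\supseteq S_1\supseteq\dots\supseteq S_J\ne\emptyset$, with $J\ge1$;
- positive weights with $\lambda_0\le1$ and $\lambda_{j+1}\le\lambda_j/4$;
- an anchor $y_0$, determined by $\nabla f$ alone, with $f(y_0)-f^\star\le\lambda_0$.

Set $c_0=0$. For $j=1,\dots,J$:

1. Every node of $S_{j-1}$ reports its gradient at $y_{j-1}$. Nodes outside $S_j$ are not used again.
2. Set $c_j=c_{j-1}+\nabla f_{S_{j-1}}(y_{j-1})-\nabla f_{S_j}(y_{j-1})$.
3. Obtain $y_j$ by running Nesterov's method, for a fixed number of steps satisfying (3) with $\lambda=\lambda_j$, on
$$\varphi_j(x)=f_{S_j}(x)+\langle c_j,x\rangle+\tfrac{\lambda_j}{2}\|x\|^2.$$

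Return $y_J$.

All memory of the leavers is held in the single vector $c_j$. The reweighting comes from using the *average* $f_{S_j}$ of the remaining functions.

## 3 General Analysis and Main Theoretical Results

The main difficulty is to control the departed functions at a point where they can no longer be evaluated. The next lemma does this. Put $n_j=|S_j|$ and $v_j=1/n_{j+1}-1/n_j$.

**Lemma 1 (Bias of reweighted legacies; proof in App. A.1).** *In regime (R) with $L=R=1$, let $\lambda=\lambda_J$ and $A=\sum_{j<J}v_j\lambda_j$. If $A\le\min\{\lambda^2/16,\ n\lambda^3\}$, then Algorithm 1 satisfies*

$$\mathbb E f(y_J)-f^\star\le515\,\lambda.$$

### 3.1 Case I: Adversarial Placement

**Theorem 1 (Every schedule; proof in App. A.2 and A.4).** *Under Assumptions 1, 2 and 3(A),*

$$c\,LR^2\,\Psi_A\le\mathcal E_A\le C\,LR^2\,\Psi_A,\qquad \Psi_A=\max_{m\le k}\min\Big\{m,\frac{n}{t_m^2}\Big\}.$$

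In particular, one adversarial departure at round $\lfloor\sqrt n\rfloor$ costs as much, up to a constant, as one at round $1$.

### 3.2 Case II: Random Placement

Define

$$z_m=\frac{mn}{(n-m)t_m^2},\qquad \Psi_R=\max_{m\le k}\min\Big\{z_m^{1/3}+z_m^{1/2},\ \frac n{t_m^2}\Big\}.$$

**Theorem 2 (Simultaneous departure; proof in App. A.2 and A.4).** *Let Assumptions 1, 2 and 3(R) hold with $t_1=\dots=t_k=t$, so that $\Psi_R=\min\{z_k^{1/3}+z_k^{1/2},\,n/t^2\}$. Then*

$$c\,LR^2\,\Psi_R\le\mathcal E_R\le C\,LR^2\,\Psi_R.$$

*The upper bound does not require knowing in advance which nodes leave.*

**Theorem 3 (Every schedule; proof in App. A.2 and A.4).** *Under Assumptions 1, 2 and 3(R),*

$$c\,LR^2\,\Psi_R\le\mathcal E_R\le C(\log n)^2\,LR^2\,\Psi_R.$$

Legacy-GT does not attain these rates, because its curvature holds the survivors near the anchor.

**Proposition 1 (Cost of the weight $L/2$).** *Start Legacy-GT at $0$ with stepsize $\alpha\le1/L$, and let $k$ nodes leave after $t$ steps with consensus anchors and curvature $L/2$. There is an instance of Assumption 1 with identical functions for which the surrogate minimizer satisfies*

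$$F(\hat x)-F^\star\ge\tfrac1{64}LR^2\min\{k,n/t\}.$$

*Proof.* Take $f_i(x)=\frac\sigma2(x_1-R)^2+\frac L2x_2^2$ with $\sigma=\frac L4\min\{k/n,1/t\}$. Gradient tracking reduces to gradient descent, so the common anchor is $(y,0)$ with $y=R(1-(1-\alpha\sigma)^t)\le R/4$. Stationarity of the surrogate gives

$$\hat x_1-y=\frac{n\sigma(R-y)}{(n-k)\sigma+kL/2}\le\frac{R-y}2.$$

Hence $R-\hat x_1\ge3R/8$, and the bias is at least $\frac{n\sigma}2(3R/8)^2$. ∎

**Remark 1 (Other networks).** Restricting communication cannot help an algorithm, so the lower bounds hold on every graph. For a simultaneous departure from a graph of diameter $\Delta\le t$ whose survivors stay connected, flooding gives our upper bounds with $t$ replaced by $\lfloor t/\Delta\rfloor$.

## 4 Examples

All values below are in units of $LR^2$.

*(a) One departure at round $t\le\sqrt n$.* The adversarial cost is $\Theta(1)$ and the random cost is $\Theta(t^{-2/3})$. On the scale of the sum $F$, our method uses a quadratic weight of order $Lt^{-2/3}$, so a later departure receives a weaker penalty.

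*(b) Half of the nodes leave at round $t\le\sqrt n$.* The adversarial cost is $\Theta(n/t^2)$, so stopping is optimal up to a constant. The random cost is its square root, $\Theta(\sqrt n/t)$.

*(c) One node leaves in each of the first $\lfloor n/2\rfloor$ rounds.* The adversarial cost is $\Theta(n^{1/3})$. The random cost lies between $c$ and $C\log^2n$, which is close to the cost of the first departure alone.

## 5 Conclusion

Without a growth condition, the value of a late legacy depends on how the leavers are selected. Against an adversary, legacies anchored at the starting point suffice. Under random placement, a late gradient, a weak quadratic and a reweighting of the survivors give polynomial gains. These are optimal up to constants for a simultaneous departure.

For staggered random departures we have not removed the factor $\log^2n$, and our method needs the deadlines in advance. We also leave open the optimal dependence on the graph. The lower bounds concern first-order access in high dimension and do not cover a node that hands over its entire function.

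## A Proofs for Section 3

### A.1 Proof of Lemma 1

Write $\|X\|_{\mathsf E}=(\mathbb E\|X\|^2)^{1/2}$. We use the following sampling formula. If $\bar u$ is the mean of $N\ge2$ vectors and $\bar u_M$ is the mean of a uniformly random subset of size $M\ge1$, then

$$\mathbb E\|\bar u_M-\bar u\|^2=\Big(\frac1M-\frac1N\Big)\frac{\sum_i\|u_i-\bar u\|^2}{N-1}\le2\Big(\frac1M-\frac1N\Big)\frac{\sum_i\|u_i\|^2}{N}.\tag{4}$$

Subtract from each $f_i$ its tangent plane at $x^\star$. Since $\nabla f(x^\star)=0$, this leaves $y_0$ unchanged. By induction, it adds to $c_j$ exactly the vector that it subtracts from $\nabla f_{S_j}$, so every $\nabla\varphi_j$ and $y_j$ is unchanged. We may therefore assume

$$f_i\ge0=f_i(x^\star),\qquad\text{and hence}\qquad\|\nabla f_i\|^2\le2f_i.$$

Let $\mathcal F_j$ record the unordered sets of functions held by $S_0,\dots,S_j$, with functions distinguished by their original labels. Then $c_j$ and $y_j$ are $\mathcal F_j$-measurable.

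**Step 1: the remaining functions.** For any vector $g$, let $y$ minimize $f_{S_j}+\langle g,\cdot\rangle+\frac{\lambda_j}2\|\cdot\|^2$. Comparing with $x^\star$ and using strong convexity,

$$f_{S_j}(y)+\frac{\lambda_j}2\|y\|^2\le\frac{\lambda_j}2+\langle g,x^\star-y\rangle-\frac{\lambda_j}2\|y-x^\star\|^2\le\frac{\lambda_j}2+\frac{\|g\|^2}{2\lambda_j}.\tag{5}$$

For $j\ge1$ put $r_j=\nabla\varphi_j(y_j)$. Taking $g=c_j$ in (5) and using (3) gives $\|r_j\|\le(\lambda_j+\|c_j\|)/(2n)$.

We show by induction that $\mathbb E f_{S_j}(y_j)\le\lambda_j$. This holds for $j=0$. Given $\mathcal F_i$, the increment $c_{i+1}-c_i$ has mean zero and, by (4), second moment at most $4v_if_{S_i}(y_i)$. If the claim holds for all $i<j$, then

$$\|c_j\|_{\mathsf E}\le2\sqrt A\le\lambda/2,\qquad \|r_j\|_{\mathsf E}\le\lambda_j/n.$$

Hence $\|c_j-r_j\|_{\mathsf E}\le\lambda_j$. The point $y_j$ is the exact minimizer for $g=c_j-r_j$, so (5) completes the induction.

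Given $\mathcal F_j$, the function at any node of $S_j$ is uniform among those held by $S_j$. Therefore

$$\mathbb E f_i(y_j)\le\lambda_j,\qquad\|\nabla f_i(y_j)\|_{\mathsf E}\le\sqrt{2\lambda_j}\qquad(i\in S_j).\tag{6}$$

**Step 2: exchanging a leaver and a survivor.** Fix $a\in S_\ell\setminus S_{\ell+1}$ and $b\in S_J$. Primes denote the run in which the functions at $a$ and $b$ are exchanged. The two runs have the same law, and they have the same $c_j,y_j$ for $j\le\ell$. Set

$$\delta_i^j=\nabla f_i(y_j)-\nabla f_i'(y_j'),\qquad e_j=c_j-c_j',\qquad s_j=\sqrt{\lambda_j}/n_{j+1}.$$

By (6), $\|\delta_b^j\|_{\mathsf E}\le3\sqrt{\lambda_j}$. Since $e_{\ell+1}=-\delta_b^\ell/n_{\ell+1}$, we have $\|e_{\ell+1}\|_{\mathsf E}\le3s_\ell$.

For $j>\ell$, the two runs use the same functions on $S_j\setminus\{b\}$. Subtracting the definitions of $r_j$ and $r'_j$ gives

$$\frac1{n_j}\sum_{i\in S_j\setminus\{b\}}\delta_i^j+\lambda_j(y_j-y'_j)=-p_j,\qquad p_j:=e_j+\frac{\delta_b^j}{n_j}-r_j+r_j'.$$

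Take the inner product with $y_j-y_j'$ and use co-coercivity, $\langle\delta_i^j,y_j-y_j'\rangle\ge\|\delta_i^j\|^2$ for $i\ne b$. This yields

$$\|y_j-y_j'\|\le\frac{\|p_j\|}{\lambda_j},\qquad\frac1{n_j}\sum_{i\in S_j\setminus\{b\}}\|\delta_i^j\|^2\le\frac{\|p_j\|^2}{4\lambda_j}.\tag{7}$$

Since $\lambda_j\le\min\{1,\lambda_{j-1}/4\}$, we also have

$$\|p_j\|_{\mathsf E}\le\|e_j\|_{\mathsf E}+5\sqrt{\lambda_j}/n_j\le\|e_j\|_{\mathsf E}+3s_{j-1}.\tag{8}$$

**Step 3: later departures.** Let $\ell<j<J$. If $n_{j+1}=n_j$, then $e_{j+1}=e_j$. Otherwise, let $\bar\delta$ and $\sigma^2$ be the averages of $\delta_i^j$ and $\|\delta_i^j\|^2$ over $S_j\setminus\{b\}$. By (7), $\|\bar\delta\|^2\le\sigma^2\le\|p_j\|^2/(2\lambda_j)$. The update of $c_j$ gives

$$e_{j+1}-e_j=-v_j(\delta_b^j-\bar\delta)-Z,\qquad Z=\frac1{n_{j+1}}\sum_{i\in S_{j+1}\setminus\{b\}}(\delta_i^j-\bar\delta).$$

Condition on $\mathcal F_j$ and on the functions at $a$ and $b$. This determines both runs through stage $j$. The functions on $S_{j+1}\setminus\{b\}$ are then a uniform sample of size $M=n_{j+1}-1$ from $N=n_j-1$ functions. If $M=0$, then $Z=0$. Otherwise, (4) bounds the conditional second moment of $Z$ by

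$$\frac{2M(N-M)}{(M+1)^2N}\,\sigma^2\le\frac{2(N-M)}{(M+1)(N+1)}\,\sigma^2=2v_j\sigma^2.$$

Using $v_j\le1/n_{j+1}\le1$, we obtain

$$\|e_{j+1}\|_{\mathsf E}\le\|e_j\|_{\mathsf E}+3s_j+2\sqrt{v_j/\lambda_j}\,\|p_j\|_{\mathsf E}.\tag{9}$$

The feedback coefficients in (9) have a small sum:

$$\sum_{j<J}2\sqrt{v_j/\lambda_j}\le2\sqrt A\sum_{j<J}\frac1{\lambda_j}\le\frac16.$$

Let $P=\max_{\ell<j\le J}\|p_j\|_{\mathsf E}$ and $s=\sum_{j=\ell}^{J-1}s_j$. Then (8) and (9) give $P\le6s+P/6$, so $P\le8s$.

Moreover, $1/n_{j+1}=1/n+\sum_{i\le j}v_i\le1/n+A/\lambda_j$. Summing two geometric series gives $s\le2\sqrt{\lambda_\ell}/n+A/\sqrt\lambda$. By (7),

$$\mathbb E\|y_J-y_J'\|^2\le\frac{512\lambda_\ell}{n^2\lambda^2}+\frac{128A^2}{\lambda^3}\le\frac{512\lambda_\ell}{n^2\lambda^2}+\frac\lambda2.\tag{10}$$

**Step 4: the departed functions.** Smoothness and $\|\nabla f_a\|^2\le2f_a$ imply

$$f_a(y_J)\le2f_a(y_J')+\|y_J-y_J'\|^2.$$

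Since $f_a=f_b'$, applying (6) to the primed run gives $\mathbb E f_a(y_J')\le\lambda$. With (10), we get $\mathbb E f_a(y_J)\le3\lambda+512\lambda_\ell/(n\lambda)^2$. Finally, average over all nodes and use $(n_\ell-n_{\ell+1})/n^2\le v_\ell$:

$$\mathbb E f(y_J)\le3\lambda+\frac{512A}{n\lambda^2}\le515\lambda.\qquad∎$$

### A.2 Upper Bounds

We bound $f-f^\star$. Multiplying by $n$ gives the claims for $F$.

**Theorem 1.** Put $\Phi=\Psi_A/n$, and let $m$ be the number of deadlines with $t_\ell^{-2}>\Phi$. By the definition of $\Phi$, we have $m/n\le\Phi$.

Replace the functions of these $m$ nodes by $f_i(0)+\langle\nabla f_i(0),x\rangle+\frac12\|x\|^2$, which is known after round $1$. The new average $\hat f$ is convex and $1$-smooth, with $f\le\hat f\le f+\frac m{2n}\|x\|^2$. All other nodes stay for at least $\lceil\Phi^{-1/2}\rceil$ rounds. Running that many FISTA steps on $\hat f$ over the unit ball gives, by (2),

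$$f(\hat x)\le\hat f(x^\star)+2\Phi\le f^\star+\tfrac52\Phi.\qquad∎$$

For the other two theorems, set

$$V_m^2=\Big(\frac1{n-m}-\frac1n\Big)\frac1{t_m^2},\qquad\phi_m=V_m+(V_m^2/n)^{1/3}=\frac{z_m^{1/2}+z_m^{1/3}}n.$$

**Theorem 2.** Let $y_0$ be the result of $t-1$ FISTA steps on $f$, with $y_0=0$ if $t=1$. Its error is at most $\lambda_0=\min\{1,2/t^2\}$. In round $t$, all nodes report their gradients at $y_0$. Put $\lambda_1=6\phi_k$.

If $\lambda_1>\lambda_0/4$, return $y_0$. Its error is at most $\min\{24\phi_k,2/t^2\}$.

Otherwise, run Algorithm 1 with $J=1$ and $S_1$ the set of survivors. Then $A\le2V_k^2\le\min\{\lambda_1^2/16,n\lambda_1^3\}$. Lemma 1 bounds the expected error by $515\lambda_1\le C\min\{\phi_k,t^{-2}\}$. ∎

**Theorem 3.** Put $\Phi=\Psi_R/n=\max_m\min\{\phi_m,t_m^{-2}\}$. If $t_1^{-2}\le\Phi$, it suffices to run FISTA until round $t_1$. Otherwise $1/(nt_1)\le\phi_1\le\Phi<t_1^{-2}$, so $t_1<n$ and $\Phi>n^{-2}$.

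Let $\Lambda=\lceil2\ln(32n^6)\rceil$ and $\lambda_j=4^{-j}$. Let $J$ be the largest integer with $\lambda_J\ge16\Lambda^2\Phi$. If $J<1$, return $0$, whose error is at most $\frac12\le32\Lambda^2\Phi$. Otherwise $\lambda_J\ge n^{-2}$, and hence $J\le\Lambda$.

Take $y_0=0$, with gradients reported in round $1$. For $j\ge1$, let $S_j$ consist of the nodes present in round $\Lambda2^{j+1}$. Stage $j$ takes $\Lambda2^j-1$ accelerated steps, which satisfies (3), and one more round to report gradients at $y_j$. It ends by round $\Lambda2^{j+1}$, so all of $S_j$ is available throughout.

Suppose $j<J$ and $v_j>0$, and let $m=n-n_{j+1}$. Then

$$t_m<\Lambda2^{j+2}\le2\Lambda/\sqrt{\lambda_J}<\Phi^{-1/2},$$

which forces $\phi_m\le\Phi$. The first inequality also gives $\lambda_j\le16\Lambda^2/t_m^2$. Therefore

$$v_j\lambda_j\le16\Lambda^2V_m^2\le16\Lambda^2\min\{\Phi^2,n\Phi^3\}.$$

Summing at most $\Lambda$ such terms gives $A\le\min\{\lambda_J^2/16,n\lambda_J^3\}$. By Lemma 1, the expected error is at most $515\lambda_J\le C\Lambda^2\Phi$. ∎

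### A.3 A Hard Family

Suppose that $k$ nodes leave after round $t$. In this section and the next, $i$ labels functions rather than nodes.

**Construction.** Put $T=t+1$ and fix $0<\lambda\le1/(4T^2)$. Let $\mathbf e_0,\dots,\mathbf e_n$ be the standard basis of $\mathbb R^{n+1}$. Take vectors $a_i,b_i\in\mathbb R^{n+1}$ of squared norm at most $2$, with $\bar a:=\frac1n\sum_ia_i=\lambda T\mathbf e_0$. Define

$$H=\lambda I+\frac1n\sum_i\big[(a_i-\bar a)(a_i-\bar a)^\top+b_ib_i^\top\big],\qquad u^\star=-\lambda H^{-1}\mathbf e_0.$$

Note that $\|u^\star\|\le1$ and $-1\le u_0^\star\le0$.

For $\delta>0$ let $\psi(s)=\frac12\max\{|s|-\delta,0\}^2$. Put $\rho_i=n/\lceil n/2\rceil$ for odd $i$ and $\rho_i=n/\lfloor n/2\rfloor$ for even $i$, so that $\rho_i\le3$.

Let $U$ be a uniformly random $d\times D$ matrix with orthonormal columns, where $D=T+n+2$. Write $U^\top x=(w_0,\dots,w_T,u)$ with $u\in\mathbb R^{n+1}$, and set

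$$g_i(x)=-\gamma w_0+\rho_i\sum_{\substack{1\le j\le T\\ j\equiv i\ (\mathrm{mod}\ 2)}}\psi(w_{j-1}-w_j)+\psi\Big(\frac{w_T}{\sqrt T}+\langle a_i,u\rangle\Big)+\psi(\langle b_i,u\rangle)+\frac\lambda2\|x\|^2.$$

The number $\gamma\in(0,1)$ is chosen in Step 1 below. Each $g_i$ is convex and $11$-smooth, and $-\|x\|\le g_i(x)\le\|x\|+\frac{11}2\|x\|^2$.

We now make distant queries uninformative. Let $p(x)=6\|x\|^2-200$. Let $\chi(s)$ equal $0$ for $s\le-1$, $(s+1)^2/4$ for $|s|\le1$, and $s$ for $s\ge1$. Define

$$h_i=p+\chi(g_i-p),\qquad h=\frac1n\sum_ih_i.$$

The map $(s,s')\mapsto s'+\chi(s-s')$ is convex and nondecreasing in each argument, so $h_i$ is convex. We have $h_i\ge\max\{g_i,p\}$ everywhere, $h_i=g_i$ for $\|x\|\le5$, and $h_i=p$ for $\|x\|\ge25$. On the ball of radius $25$, every factor in

$$\nabla h_i=\nabla p+\chi'(g_i-p)(\nabla g_i-\nabla p)$$

is bounded and Lipschitz with absolute constants. Hence $h_i$ is $L_0$-smooth for an absolute constant $L_0$.

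**Lemma 2 (A direction that the survivors cannot see).** *Fix a placement, and let $\nu\ne0$ be orthogonal to $a_i$ and $b_i$ for every surviving function $i$. If $\delta$ is small enough and then $d$ is large enough, $h$ has a minimizer of norm at most $5$, and every algorithm satisfies*

$$\mathbb E\,[h(\hat x)-\min h]\ge\frac\Gamma2,\qquad\Gamma:=\frac{\langle\nu,u^\star\rangle^2}{2\langle\nu,H^{-1}\nu\rangle}.$$

*The expectation is over $U$ and the algorithm's randomness.*

*Proof.* **Step 1: the limiting quadratic.** For $\delta=0$, the average of the $g_i$ is

$$q(x)=-\gamma w_0+\frac12\sum_{j=1}^T(w_{j-1}-w_j)^2+\frac12\Big(\frac{w_T}{\sqrt T}+\lambda Tu_0\Big)^2+\frac12\langle u,(H-\lambda I)u\rangle+\frac\lambda2\|x\|^2.$$

Define, backwards in $j$,

$$w_T^\star=\frac{1-\lambda T^2u_0^\star}{\sqrt T},\qquad w^\star_{j-1}=w^\star_j+T^{-3/2}+\lambda\sum_{l=j}^Tw_l^\star,\qquad\gamma=T^{-3/2}+\lambda\sum_{l=0}^Tw_l^\star.$$

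Then $w_T^\star/\sqrt T+\lambda Tu_0^\star=1/T$, and differentiation shows that $x_q=U(w^\star,u^\star)$ minimizes $q$.

The $w_j^\star$ are positive and decreasing in $j$, so $w_0^\star\le\frac54T^{-1/2}+T^{-1/2}+\frac14w_0^\star$. Thus $w_0^\star\le3T^{-1/2}$. Since $T\ge2$, we get $\gamma<1$ and $\|x_q\|<4$.

Dropping positive semidefinite parts of the Hessian of $q$ and applying Cauchy–Schwarz,

$$q(x)-\min q\ge\frac12\langle u-u^\star,H(u-u^\star)\rangle\ge\frac{\langle\nu,u-u^\star\rangle^2}{2\langle\nu,H^{-1}\nu\rangle}.\tag{11}$$

**Step 2: positive $\delta$.** Let $g$ be the average of the $g_i$. Then $g\le q$. On the ball of radius $25$, the values and gradients of $g$ and $q$ differ by $O(\delta)$, with a constant independent of $d$ and $U$.

Since $g$ is $\lambda$-strongly convex, its minimizer has norm at most $5$ for small $\delta$. That point also minimizes $h$, and $\min h\le\min q\le0$. By (11),

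$$h(x)-\min h\ge\Gamma-O(\delta)\quad\text{if }\|x\|\le25\text{ and }|\langle\nu,u\rangle|\le\delta.\tag{12}$$

If $\|x\|>25$, the error is at least $p(x)\ge1$. This exceeds $\Gamma$, because $\Gamma\le\frac12\langle u^\star,Hu^\star\rangle\le\lambda/2$.

**Step 3: before the departure.** Fix the algorithm's random choices. Let $U_0,\dots,U_T$ be the columns of $U$ corresponding to $w$.

Define an *ideal run* as follows. In round $r\le t$, delete from $g_i$ every $\psi$-term except the chain terms with $j\le r$, and answer queries using the corresponding $p+\chi(g_i-p)$. The truncated $g_i$ obeys the same growth bounds, so these answers are correct whenever $\|x\|>25$.

By induction, the ideal queries to function $i$ in round $r$ are determined by $U_0,\dots,U_r$ if $i\equiv r\pmod2$, and by $U_0,\dots,U_{r-1}$ otherwise. In either case, the deleted terms of that function involve only the other columns.

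Conditionally on the determining columns, the argument of a deleted term is therefore $\langle x,\xi\rangle$. Here $x$ is the fixed query, and $\xi$ is uniform on a sphere of radius at most $2$ in a subspace of dimension at least $d-D$. For $\|x\|\le25$, its second moment is at most $2500/(d-D)$.

There are at most $nQt(T+2)$ such arguments. By Chebyshev's inequality and a union bound, all have absolute value below $\delta$ with probability tending to $1$ as $d\to\infty$, uniformly over algorithms. On that event the deleted terms vanish near the queries, and the real and ideal runs agree through round $t$.

**Step 4: after the departure.** Continue the ideal run with the true oracles of the survivors. These oracles, like the earlier ideal answers, depend on $U$ only through its restriction to the orthogonal complement of $(0,\nu)$.

Given that restriction, the ideal output $\hat x$ is fixed, while $U(0,\nu)$ is uniform on a sphere of radius $\|\nu\|$ in dimension $d-D+1$. So the probability that both $\|\hat x\|\le25$ and $|\langle\hat x,U(0,\nu)\rangle|>\delta$ tends to zero, again uniformly over algorithms.

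By Step 3 and (12), the real error is at least $\Gamma-O(\delta)$ with probability tending to $1$. The error is always nonnegative, and the lemma follows. ∎

### A.4 Lower Bounds

The functions $x\mapsto\frac{LR^2}{25L_0}h_i(5x/R)$ satisfy Assumption 1. Hence Lemma 2 gives a bias of at least $c\,nLR^2\,\Gamma$ for their sum.

It suffices to treat a simultaneous departure. Indeed, for any $m\le k$, we may postpone the first $m$ deadlines to $t_m$ and cancel the others. This only helps the algorithm, and we then maximize the resulting bound over $m$.

**Theorem 1.** Take $\lambda=\min\{k/n,1/(4T^2)\}$ and $a_i=\lambda T\mathbf e_0$. Let $b_i=\mathbf e_0-\mathbf e_1$ for the leavers and $b_i=0$ otherwise. Then $\nu=\mathbf e_1$ is admissible. We have $\langle\nu,H^{-1}\nu\rangle\le1/\lambda$ and

$$|u_1^\star|=\frac{k/n}{2k/n+\lambda}\ge\frac13.$$

Therefore $\Gamma\ge\lambda/18\ge c\min\{k/n,t^{-2}\}$. ∎

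**Theorems 2 and 3.** Put $v=\frac1{n-k}-\frac1n$ and $W^2=v/T^2$, and choose

$$\lambda=\min\Big\{\max\{W,(W^2/n)^{1/3}\},\ \frac1{4T^2}\Big\},\qquad\text{so that}\qquad\lambda^3\le W^2\Big(\lambda+\frac1n\Big).$$

Let $b_i=0$, and let the $a_i$ form a shifted regular simplex:

$$a_i=\lambda T\mathbf e_0+\mathbf e_i-\bar{\mathbf e},\qquad\bar{\mathbf e}=\frac1n\sum_{i=1}^n\mathbf e_i.$$

Then $H=\lambda I+\Pi/n$, where $\Pi$ is the orthogonal projection onto the span of the $\mathbf e_i-\bar{\mathbf e}$. In particular, $u^\star=-\mathbf e_0$.

Let $S$ be any set of $n-k$ surviving labels, and let $\zeta$ be the mean of $\mathbf e_i-\bar{\mathbf e}$ over $S$. Direct computation gives $\|\zeta\|^2=v$ and $\langle\zeta,\mathbf e_i-\bar{\mathbf e}\rangle=v$ for each $i\in S$. Hence

$$\nu=\mathbf e_0-\frac{\lambda T}v\,\zeta$$

is orthogonal to every surviving $a_i$. It satisfies $\langle\nu,u^\star\rangle=-1$ and

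$$\langle\nu,H^{-1}\nu\rangle=\frac1\lambda+\frac{\lambda^2}{W^2(\lambda+1/n)}\le\frac2\lambda.$$

Since $W\ge V_k/2$, we conclude that $\Gamma\ge\lambda/4\ge c\min\{\phi_k,t^{-2}\}$.

The functions do not depend on $S$, and there are finitely many placements, so one choice of $\delta$ and $d$ works for all of them. Averaging over the random placement shows that, for every algorithm, some fixed $U$ gives expected bias at least $c\,nLR^2\min\{\phi_k,t^{-2}\}$. This equals $c\,LR^2\min\{z_k^{1/3}+z_k^{1/2},\,n/t^2\}$, as required. ∎
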